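# Limits of Two-Sided Fair Recommendation under Inexact Relevance Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sided fair recommendation seeks lists that are envy-free up to one item (EF1) for customers and that give producers their maximin share (MMS) of exposure. Envy, however, is computed from estimated relevance scores. We ask how much exposure can be promised if EF1 must hold for the true scores, known only up to a factor $1+\delta$.

For $m$ customers, $n$ producers and lists of size $k$, let $\kappa=\min\{k,1+1/\delta\}$ and $Q=m\kappa/(n-k+\kappa)$. Up to rounding, the best guarantee for every producer is $\Theta(Q)$, and this order is attainable in polynomial time. When $\kappa$, $Q$ and $n/k$ grow, the best guarantee for all but a vanishing fraction of the producers is $(1+o(1))Q$. That is asymptotically a $\min\{1,1/(k\delta)\}$ fraction of the MMS. The sharp constant comes from an existence theorem: with long lists and a large MMS, all envy can be held to an arbitrarily small fraction of one item while almost all producers keep almost all of their MMS.

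## 1 Introduction

A platform that recommends restaurants, songs or goods serves **customers**, who want relevant lists, and **producers**, who live on exposure. Biswas, Patro, Ganguly, Gummadi and Chakraborty [1] treat this as a fair allocation problem. They ask for EF1 among the customers and an $\alpha$ fraction of the MMS for the producers, where the platform may choose any $\alpha\le1$.

They also observe that relevance scores are noisy estimates, and they score one of their datasets with two different models. Their producer guarantee ignores relevance, so noise cannot affect it. Their customer guarantee refers to the scores supplied to the algorithm. We ask how large $\alpha$ can be if that guarantee, too, has to survive estimation error.

Our contributions are the following.

- We show that error caps exposure at order $Q$. Given enough customers, just two known relevance models impose the same cap up to a factor of two (§4).
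- We construct lists with envy at most $\varepsilon$ of an item in which a $1-\varepsilon$ fraction of the producers get a $1-\varepsilon$ fraction of the MMS. Both $k$ and the MMS must exceed a constant that depends only on $\varepsilon$ (§6, §7). The construction uses a fixed point, and we do not claim that it is efficient.
- We deduce that the cap is asymptotically exact for almost all producers when $\kappa$, $Q$ and $n/k$ are large (§7). In this regime, relative error up to $1/k$ costs nothing to first order, and larger error forces $\alpha\approx1/(k\delta)$.
- We give **every** producer exposure $\lfloor Q/9000\rfloor$ in polynomial time, for all parameters. When $\kappa$ and $Q$ are large and $n\ge8k$, the constant improves existentially to nearly $\max\{1-k\delta,1/4\}$ (§8).

## 2 Background and Related Work

### 2.1 Two-Sided Fairness in Recommendation

The FairRec algorithm [1] runs round-robin on copies of the products. It meets its exposure target for a fraction of about $1-\alpha k/n$ of the producers, and our sharp theorem is also stated for a fraction of the producers. Payan and Zick [2] showed that round-robin with copies can violate EF1. Their example has $m=4$, $n=6$, $k=3$ and applies to FairRec with $\alpha=1$, so we do not rely on the EF1 claim of [1].

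Known routes to EF1 with copies use categories [3] or approximately clearing markets [4, 5]. These guarantees permit envy of a whole item, which leaves no margin for error.

### 2.2 Fair Allocation with Inexact Values

Dang et al. [6] bound the true envy of allocations computed from noisy values, and [7] shows that tiny perturbations can force substantial reallocation. EF1 under two valuations per agent can be impossible for three agents [8]. These works divide a fixed set of goods. A platform can always remove envy by showing everybody the same list, so our question is how much exposure must be given up. We know of no earlier bounds for it.

We borrow four ideas:

- pairing a valuation with its complement, as in the discrepancy bounds of [9];
- smoothing demand by randomization before taking a fixed point, as in [5];
- concentration in Hamming distance [10];
- rounding along an edge of a matroid polytope, as in [11].

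## 3 Preliminaries

### 3.1 Notations

There are $m$ customers and a set $P$ of $n$ products, each identified with its producer. Customer $u$ has additive scores $V_u(p)\ge0$. A *recommendation* gives each $u$ a list $A_u$ of exactly $k$ distinct products, where $1\le k<n$. The *exposure* $E_p$ is the number of lists containing $p$. The MMS is $\lfloor mk/n\rfloor$.

### 3.2 Customer Fairness

For $0<\theta\le1$, a recommendation is *EF-$\theta$* if, for all $u,w$,
$$V_u(A_w)-V_u(A_u)\le\theta\max_{p\in A_w}V_u(p).$$
The case $\theta=1$ is EF1 as defined in [1].

For $\delta>0$, a recommendation is *$\delta$-robust* if it is EF1 under all scores $W$ with $V_u(p)\le W_u(p)\le(1+\delta)V_u(p)$. Throughout,
$$\kappa=\min\{k,\,1+1/\delta\},\qquad Q=\frac{m\kappa}{n-k+\kappa}.$$
Note that $Q\le m$, and that $Q=mk/n$ when $\kappa=k$.

## 4 What Inexact Scores Rule Out

### 4.1 A Cap on Exposure

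**Theorem 4.1.** *Let all estimated scores be $1$. In every $\delta$-robust recommendation, $|A_w\setminus A_u|\le\kappa$ for all $u,w$. Consequently:*

*(a) some producer has exposure at most $2Q$;*

*(b) if $\varepsilon<1/2$, $k\le\varepsilon n$, and at least $(1-\varepsilon)n$ producers have exposure at least $q$, then $q\le Q/(1-2\varepsilon)$.*

*Proof.* Let $W_u$ be $1+\delta$ on $A_w\setminus A_u$ and $1$ elsewhere. EF1 gives $\delta|A_w\setminus A_u|\le1+\delta$. Also $|A_w\setminus A_u|\le k$, which proves the first claim.

The products outside $A_1$ therefore have total exposure at most $m\kappa$. One of them gets at most $\min\{m,m\kappa/(n-k)\}\le2Q$. In (b), at least $(1-2\varepsilon)n$ of them get $q$ or more, so $(1-2\varepsilon)q\le m\kappa/n\le Q$. ∎

### 4.2 Two Known Models Suffice

In that proof the error is chosen after the lists. A similar cap holds for two models announced in advance. Here we also allow $\delta=\infty$, meaning that the models are unrelated.

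**Theorem 4.2.** *Let $d=3+\lfloor2/\delta\rfloor$ and $m\ge4^{d+1}k\ln n$. There are two score profiles, within a factor $1+\delta$ of each other, such that every recommendation that is EF1 under both has $|A_w\setminus A_{w'}|\le2\kappa$ for all $w,w'$.*

*Proof.* Draw independent uniform subsets $S_u\subseteq P$. Fix $k$-sets $A,B$ with $|A\setminus B|\ge d$, and fix $d$ elements in each of $A\setminus B$ and $B\setminus A$.

With probability $4^{-d}$, the set $S_u$ contains the former elements and avoids the latter. By symmetry, the remaining elements contribute nonnegatively to $|A\cap S_u|-|B\cap S_u|$ with probability at least $1/2$. So the probability that this difference is below $d$ for every $u$ is at most $\exp(-m4^{-d}/2)\le n^{-2k}$. There are fewer than $n^{2k}$ such pairs $(A,B)$. We can thus fix the sets $S_u$ so that every such pair has difference at least $d$ for some $u$.

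Put $\gamma=1/(1+\delta)$. The first model scores $1$ on $S_u$ and $\gamma$ elsewhere, and the second does the reverse. EF1 under the two models gives
$$(1-\gamma)\big(|A_w\cap S_u|-|A_u\cap S_u|\big)\le1,\qquad(1-\gamma)\big(|A_u\cap S_u|-|A_{w'}\cap S_u|\big)\le1 .$$
Adding these, $|A_w\cap S_u|-|A_{w'}\cap S_u|\le2+2/\delta<d$ for every $u$. Hence $|A_w\setminus A_{w'}|\le\min\{k,d-1\}\le2\kappa$. ∎

For example, once $m\ge256k\ln n$, two binary models can hold some producer to exposure $2m/(n-k)$, compared with an MMS of about $mk/n$.

### 4.3 Need for Slack

No positive error is entirely free. Let $n=2k\ge4$ and let $m$ be even. Suppose everybody scores the same three products $1$ and the rest $0$. The full MMS forces every exposure to equal $m/2$. By EF1, half of the lists then contain two valued products and half contain one. Robustness forces the valued product of a poorer list to appear in every richer list, so its exposure exceeds $m/2$, a contradiction.

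Our constructions gain robustness by keeping envy well below one item.

**Lemma 4.3.** *Let $1\le K\le k$ and $\theta+\delta K\le1$. Fix a set $C$ of $k-K$ products. If lists $B_u\subseteq P\setminus C$ of size $K$ are EF-$\theta$, then the lists $A_u=C\cup B_u$ are $\delta$-robust.*

*Proof.* Let $M=\max_{p\in B_w}V_u(p)$. Then
$$W_u(A_w)-W_u(A_u)\le(1+\delta)V_u(B_w)-V_u(B_u)\le(\theta+\delta K)M\le\max_{p\in A_w}W_u(p).\qquad∎$$

We call the instance on $P\setminus C$ the *$K$-reduced instance*. Products in $C$ get exposure $m\ge Q$. For $K\le\kappa$, the average exposure in the reduced instance is
$$\frac{mK}{n-k+K}\ge\frac K\kappa\,Q.\tag{1}$$

## 5 Recasting Lists as Placements into Slots

When constructing EF-$\theta$ lists, we scale scores so that $\max_pV_u(p)=1$. A customer with all scores zero never envies, and we treat her scores as all ones.

A *slot* accepts a specified set of products. Given a system of slots, a set is *placeable* if its products can be put into distinct slots that accept them. The placeable sets form a transversal matroid [12], with rank function $r$.

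Each customer orders the products by decreasing score, breaking ties by index. Let $L_p$ be the set of products that precede $p$. Her *greedy set* is the basis $\{p:r(L_p+p)>r(L_p)\}$.

Given *deadlines* $t_p\ge0$, a slot *at time $\tau$* accepts the products with $t_p\ge\tau$. For a system of such slots, $S(x)$ counts the slots at times at most $x$.

**Proposition 5.1.** *Slot systems have four properties.*

- **(P1)** *The first $i$ products of the greedy set form a most valuable placeable set of size $i$.*
- **(P2)** *Adding a slot removes nothing from the greedy set and adds at most one product.*
- **(P3)** *Let two timed systems have the same deadlines and counting functions $S,S'$. Suppose $(S'-S)(x)\le(S'-S)(y)$ whenever $x<t_p\le y$. If $p$ is in the greedy set for $S$, it is in the greedy set for $S'$.*
- **(P4)** *Suppose every product is accepted by some slot. If $A$ is placeable and its largest score is $M$, then some placeable set of the same size has value at least $V_u(A)+1-M$.*

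*Proof.* (P1) is the matroid greedy theorem.

For (P2), the new slot raises the rank of a set $L$ by at most one. It does so exactly when it accepts some $x\in L$ with $r(L-x)=r(L)$. If $r(L+p)>r(L)$, such an $x$ also satisfies $r(L+p-x)=r(L+p)$, so the rank of $L+p$ rises too. Thus $r(L_p+p)>r(L_p)$ is preserved.

For (P3), the slots are nested, so Hall's theorem gives
$$r(L)=\min_{x\in\mathbb R}\big(S(x)+|\{p'\in L:t_{p'}>x\}|\big).$$
Hence $p$ is in the greedy set exactly when every minimizer for $L_p$ is smaller than $t_p$. Adding $S'-S$ to the minimized function preserves this.

For (P4), there is nothing to prove if $M=1$. Otherwise, extend a product of score $1$ to a placeable set of size $|A|$ using elements of $A$. ∎

## 6 SlackRec: A Construction with Small Envy

SlackRec takes $\varepsilon\in(0,1)$ and positive integers $R,J,\Delta$ with $k\ge2J$. Put $\sigma=\lfloor k/J\rfloor-1$ and $s=J\sigma$.

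The **first phase** fixes deadlines. For an *offset* $z\in[0,1)$, let $G_u(z)$ be the greedy set of $u$ for slots at times $z,z+1,\dots,z+s-1$. For uniform $z$, put
$$x_p=\sum_u\Pr_z[p\in G_u(z)].$$
We choose $t\in[0,s]^n$ by Lemma 7.3, which makes the $x_p$ nearly equal on average.

A small offset can be worth a whole item more than a large one. The **second phase** evens this out. It varies the offset across $J$ segments of time and lets each customer reset a few segments to offset $0$.

For a *pattern* $\pi\in[0,1]^J$, the system $\mathcal S(\pi)$ consists of:

- slots at times $(j-1)\sigma+\pi_j+i$, for $1\le j\le J$ and $0\le i<\sigma$;
- one *separator* slot at each time $(j-1)\sigma$, for $1\le j\le J$;
- $e$ further slots at time $0$, where $e\ge0$ is fixed so that $\mathcal S(\mathbf1)$ has rank $k$.

Such an $e$ exists because $s+J\le k<n$ and slots at time $0$ accept everything. Lowering $\pi$ only enlarges slots. Moreover, $\mathcal S(\mathbf0)$ is $\mathcal S(\mathbf1)$ with one slot moved from time $s$ to time $0$. So every $\mathcal S(\pi)$ has rank $k$ or $k+1$.

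The *list of $u$ for $\pi$* is the first $k$ products of her greedy set in $\mathcal S(\pi)$. Let $f_u(\pi)$ be its value. Let $g_u(\pi,h)$ be the largest value of $f_u$ obtainable by resetting at most $h$ coordinates of $\pi$ to $0$.

**Algorithm 1: SlackRec**

1. Fix deadlines by Lemma 7.3.
2. Draw $\varphi_1,\dots,\varphi_J$ independently and uniformly from $[0,1)$. Define $\pi(z)_j=(z+\varphi_j)\bmod1$.
3. Draw $h$ uniformly from $\{(4i-2)\Delta:1\le i\le R\}$.
4. Call $u$ *steady* if $g_u(\pi(z),h)$ varies by at most $\varepsilon$ over all $z$.
5. Draw independent uniform offsets $z_u$. Give a steady customer her list attaining $g_u(\pi(z_u),h)$. Give any other customer her list attaining $\max_zg_u(\pi(z),h)$.

## 7 Theoretical Guarantees

**Theorem 7.1.** *For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. If $k\ge k_0$ and $mk/n\ge k_0$, then every instance has an EF-$\varepsilon$ recommendation in which at least $(1-\varepsilon)n$ producers have exposure at least $(1-\varepsilon)mk/n$.*

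**Theorem 7.2.** *For every $\varepsilon\in(0,1)$ there is $k_1$ with the following property. If $\kappa\ge k_1$ and $Q\ge k_1$, then every instance has a $\delta$-robust recommendation in which at least $(1-\varepsilon)n$ producers have exposure at least $(1-\varepsilon)Q$.*

Theorem 7.2 matches Theorem 4.1(b) as $\varepsilon\to0$. We prove both theorems through four lemmas.

**Lemma 7.3.** *For every positive integer $s\le n$, there are deadlines with $x_p\le ms/n$ for all $p$ and $\sum_px_p\ge m(s-1)$.*

*Proof.* Put $\bar q=ms/n\le m$. At any $t$, and for almost every $z$, the sets accepted by the slots are constant near $t$. So $x(t)$ is continuous. By Brouwer's theorem, the map that sends each $t_p$ to $t_p+\bar q-x_p(t)$, clipped to $[0,s]$, has a fixed point.

At that point, $x_p>\bar q$ would force $t_p=0$ and hence $x_p=0$. So $x_p\le\bar q$ for all $p$. If equality always holds, we are done.

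Otherwise some $p$ has $x_p<m$ and $t_p=s$. Every slot accepts $p$, so $p$ lies in every basis whenever the rank is below $s$. Since $x_p<m$, some offset $z$ has rank $s$. For any other offset $z'$, discard the product in the first slot and move the product at time $z+i$ to time $z'+i-1$. This shows that every offset has rank at least $s-1$. ∎

**Lemma 7.4.** *Every output of SlackRec is EF-$\varepsilon$.*

*Proof.* Let $g^*=\max_zg_u(\pi(z),h)$. Step 5 ensures $V_u(A_u)\ge g^*-\varepsilon$. Each $A_w$ is placeable for some $\pi(z)$ with at most $h$ resets. With $M=\max_{p\in A_w}V_u(p)$, (P1) and (P4) give $V_u(A_w)+1-M\le g^*$. The envy is therefore at most $\varepsilon-(1-M)\le\varepsilon M$. ∎

**Lemma 7.5.** *Each customer fails to be steady with probability at most*
$$\beta=\frac1{\varepsilon R}+5J\exp(-\Delta^2/J).$$

*Proof.* We omit the index $u$. The function $f$ is nonincreasing in each coordinate. Also $f(\mathbf0)-f(\mathbf1)\le1$: discard the product in the moved slot and extend the remainder to size $k$. Resetting the exceptional coordinates gives
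$$\pi'_j\le\pi_j\text{ for all but at most }\Delta\text{ indices}\quad\Longrightarrow\quad g(\pi',h'+\Delta)\ge g(\pi,h').\tag{2}$$

Let $a(h')$ be the smallest median of $g(\pi,h')$ for uniform $\pi$. It is nondecreasing in $h'$ and lies in $[f(\mathbf1),f(\mathbf0)]$. Over the $R$ possible values of $h$, the differences $a(h+2\Delta)-a(h-2\Delta)$ sum to at most $1$. So the chosen difference exceeds $\varepsilon$ with probability at most $1/(\varepsilon R)$.

Now fix $h$. Each of the sets
$$\mathcal A^+=\{\pi:g(\pi,h+2\Delta)\le a(h+2\Delta)\},\qquad\mathcal A^-=\{\pi:g(\pi,h-2\Delta)\ge a(h-2\Delta)\}$$
has measure at least $1/2$.

We use Talagrand's inequality [10, Proposition 2.1.1]. It states that, under a product measure on $J$ coordinates, the Hamming distance to an event $\mathcal A$ is at least $\Delta$ with probability at most $\exp(-\Delta^2/J)/\Pr(\mathcal A)$.

Each of the $J$ patterns $\pi(i/J)$ is uniform. The number of its coordinates in $[1-1/J,1)$ is binomial with mean $1$. By Hoeffding's inequality, that number exceeds $\Delta$ with probability at most $\exp(-2\Delta^2/J)$. So, except with probability $5J\exp(-\Delta^2/J)$, every $\pi(i/J)$ is within distance $\Delta$ of both $\mathcal A^+$ and $\mathcal A^-$ and has at most $\Delta$ such coordinates.

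In that event, take $z\in[i/J,(i+1)/J]$. In all but at most $\Delta$ coordinates, $\pi(i/J)\le\pi(z)\le\pi((i+1)/J)$. Four applications of (2) give
$$a(h-2\Delta)\le g\big(\pi(\tfrac{i+1}J),h-\Delta\big)\le g(\pi(z),h)\le g\big(\pi(\tfrac iJ),h+\Delta\big)\le a(h+2\Delta).$$
Outside the two exceptional events, the customer is therefore steady. ∎

**Lemma 7.6.** *SlackRec satisfies*
$$\frac1{mk}\,\mathbb E\sum_p\Big(\frac{mk}n-E_p\Big)_+\le\frac{2J+2}k+\sqrt{\frac n{mk}}+\frac{4R\Delta}J+\beta .$$

*Proof.* Let $Z_j$ contain the products whose deadlines lie in segment $j$, the interval $[(j-1)\sigma,j\sigma)$. Products with deadline $s$ go into $Z_J$. For customer $u$, write $\pi=\pi(z_u)$ and define her *planned set*
$$D_u=\bigcup_j\big(G_u(\pi_j)\cap Z_j\big).$$

*The planned set lies in her greedy set for $\mathcal S(\pi)$.* Fix $j$. Let $S$ count the slots that define $G_u(\pi_j)$, and let $S'$ count those of $\mathcal S(\pi)$. Because of the separators, $S'-S$ is:

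- $0$ at negative times;
- within $1$ of $e+i$ on segment $i$;
- exactly $e+j$ on segment $j$;
- $e+J$ from time $s$ onwards.

For $p\in Z_j$, it is thus at most $e+j$ before $t_p$ and at least $e+j$ from $t_p$ onwards. The claim follows from (P3).

*Few planned products are lost.* The resets replace at most $h\sigma\le4R\Delta\sigma$ slots. By (P2), each replacement removes at most one product from the greedy set. Truncation to $k$ products removes at most one more. A customer who is not steady loses at most $k+1$ products. Hence
$$\mathbb E|D_u\setminus A_u|\le1+4R\Delta\sigma+k\beta.$$

*Planned exposure is nearly uniform.* Let $Y_p=|\{u:p\in D_u\}|$. Given $\varphi$, the sets $D_u$ are independent and each $\pi(z_u)_j$ is uniform. So $Y_p$ has mean $x_p$ and variance at most $x_p\le mk/n$.

Finally,
$$\Big(\frac{mk}n-E_p\Big)_+\le\Big(\frac{mk}n-x_p\Big)+|x_p-Y_p|+|\{u:p\in D_u\setminus A_u\}|.$$
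Summed over $p$, the first terms are at most $m(k-s+1)\le m(2J+1)$. The second terms have total expectation at most $n\sqrt{mk/n}$. The third terms were bounded above. Dividing by $mk$ and using $\sigma\le k/J$ proves the lemma. ∎

*Proof of Theorem 7.1.* Take $R=\lceil5/\varepsilon^3\rceil$. With $\Delta=\lceil J^{2/3}\rceil$, choose $J$ so large that $4R\Delta/J$ and $5J\exp(-\Delta^2/J)$ are each at most $\varepsilon^2/5$. Then choose $k_0$ so that the first two terms in Lemma 7.6 are also each at most $\varepsilon^2/5$.

Some output then has total shortfall at most $\varepsilon^2mk$. In it, at most $\varepsilon n$ producers fall short by more than $\varepsilon mk/n$. That output is EF-$\varepsilon$ by Lemma 7.4. ∎

*Proof of Theorem 7.2.* Put $\eta=\varepsilon/3$ and $K=\min\{k,\lfloor(1-\eta)/\delta\rfloor\}$. For $\kappa\ge2/\eta$ we have $(1-2\eta)\kappa\le K\le\kappa$. By (1), for large $k_1$, Theorem 7.1 applies to the $K$-reduced instance with parameter $\eta$.

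Lemma 4.3 turns the result into a $\delta$-robust recommendation. All but $\eta n$ producers get at least $(1-\eta)(1-2\eta)Q\ge(1-\varepsilon)Q$. ∎

## 8 Extending the Guarantee to Every Producer

SlackRec may neglect a few producers. We now protect all of them, at the cost of a constant factor.

**Theorem 8.1.**

*(a) For all parameters, a $\delta$-robust recommendation with every exposure at least $\lfloor Q/9000\rfloor$ can be computed in polynomial time.*

*(b) For every $\varepsilon>0$ there is $k_2$ with the following property. If $\kappa,Q\ge k_2$ and $n\ge8k$, then some $\delta$-robust recommendation has every exposure at least $(\max\{1-k\delta,1/4\}-\varepsilon)Q$.*

Here all customers share one slot system. The *regret* of a placeable set $D$ for $u$ is her best value of a placeable set minus her best value of a placeable superset of $D$.

A *$(\theta,q)$-plan* on $X\subseteq P$ consists of a slot system on $X$ and placeable sets $D_u$ of regret at most $\theta$, such that each product of $X$ lies in at least $q$ of the sets. Plans on disjoint product sets can be joined, and their regrets add.

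**Lemma 8.2.** *Deleting products from all slots and all sets $D_u$ does not increase regret. Moreover, a $(\theta,q)$-plan on $P$ with $q\ge1$ and at most $k$ slots yields, in polynomial time, EF-$\theta$ lists with every exposure at least $q$.*

*Proof.* Let $X$ be deleted. Let $A$ be a best placeable superset of $D_u$ before deletion, and let $O$ be a best placeable set after deletion. Overlay their placements. Each product of $A\cap X$ starts an alternating path that ends at a slot or at a product of $O\setminus A$.

Switch the two placements along these paths. We get a placeable set $A'\supseteq A\setminus X$ that avoids $X$, and a set $O'$ that is placeable in the old system. Their total value is that of $A$ and $O$. So $V_u(O)-V_u(A')=V_u(O')-V_u(A)$, which is at most the old regret.

For the second claim, repeat the following while the rank is below $k$. Delete a product not yet treated, give it a slot of its own, and add it to every $D_u$. Regret does not increase, and the rank rises by $0$ or $1$. Treating all products would give rank $n$, so we reach rank exactly $k$.

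Give each $u$ her best basis containing $D_u$. By (P4), her envy toward a list with largest score $M$ is at most $\theta-(1-M)\le\theta M$. ∎

**Lemma 8.3.** *For $X\subseteq P$, $0<\theta\le1$ and an integer $1\le q\le m/8$, there is a $(\theta,q)$-plan on $X$ with at most $90\lceil8q|X|/m\rceil/\theta$ slots. It is computable in time polynomial in the input size and $1/\theta$.*

*Proof.* We work in stages, starting from the pool $X_0=X$ and stopping when the pool is empty. For stage $i$, put
$$b_i=\lceil8q|X_i|/m\rceil,\qquad\eta_i=\frac{\theta}{9\sqrt{b_0b_i}}.$$

**Algorithm 2: One stage**

1. Give each product of $X_i$ a stock of $4q$ tickets. Let $T_u$, initially empty, be the set of products for which $u$ holds a ticket.
2. While tickets remain, run a round:
   - Let $N$ be the set of products in stock, and create a slot accepting $N$.
   - Visit in turn each $u$ with $|T_u|<b_i$ and $N\not\subseteq T_u$. Let $y_u=\max_{p\in N\setminus T_u}V_u(p)$.
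   - She takes one ticket for a product of $N\setminus T_u$ that is still in stock and has score above $y_u-\eta_i$, if there is one.
3. Let $D_u$ be her greedy set for this stage's slots, with her scores on $T_u$ raised by $\eta_i$.
4. Delete the products that lie in fewer than $q$ of the sets $D_u$. They form $X_{i+1}$.

*A stage has at most $b_i+1/\eta_i$ rounds.* Suppose $p$ is still in stock after $\rho$ rounds. Fewer than $4q\le m/2$ customers hold its ticket, and fewer than $4q|X_i|/b_i\le m/2$ customers hold $b_i$ tickets. Take a customer in neither group. In each round she either takes a ticket or sees $y_u\in[0,1]$ drop by at least $\eta_i$, and $y_u$ never rises. So $\rho\le b_i-1+1/\eta_i$.

*At least half of $T_u$ lies in $D_u$ after step 3.* Fix a placement of $D_u$, and let $p\in T_u\setminus D_u$. The slot of the round in which she took $p$ accepts $p$, so it is occupied. An occupant outside $T_u$ would have score at most $y_u<V_u(p)+\eta_i$, and replacing it by $p$ would improve the raised value. So the occupant lies in $T_u\cap D_u$. Different products $p$ give different slots, which proves the claim.

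Thus at least $2q|X_i|$ tickets are honored. A deleted product accounts for fewer than $q$ of them and any other product for at most $4q$. Hence $|X_{i+1}|\le\frac23|X_i|$. If $b_i=1$, all tickets are honored and the stage is the last. Otherwise $b_i\le2(2/3)^ib_0$. Therefore
$$\sum_i\sqrt{b_i}\le1+\frac{\sqrt{2b_0}}{1-\sqrt{2/3}}\le9\sqrt{b_0}.$$

Stage $i$ has regret at most $b_i\eta_i$, and this survives step 4 by Lemma 8.2. Joining the stages gives regret at most $\sum_ib_i\eta_i\le\theta$. The number of slots is at most
$$\sum_i\Big(b_i+\frac1{\eta_i}\Big)\le\frac{10\sqrt{b_0}}\theta\sum_i\sqrt{b_i}\le\frac{90b_0}\theta.\qquad∎$$

**Lemma 8.4.** *Let $0<\eta<1/16$, $\theta\in[1/4,1]$ and $n\ge8k$. If $k$ and $mk/n$ are large enough in terms of $\eta$, then there is a $(\theta,q)$-plan on $P$ with at most $k$ slots and $q\ge(\theta-4\eta)mk/n$.*

*Proof.* Put
$$s=\lceil(1-\eta)k\rceil,\qquad\bar q=ms/n,\qquad\lambda=\theta-\eta,\qquad q=\lfloor(\lambda-\eta)\bar q\rfloor.$$
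For large $mk/n$, this $q$ meets the stated bound and $1\le q\le m/8$.

Take the deadlines of Lemma 7.3 and slots at times $0,\dots,s-1$. Let $O_u$ be a best placeable set for $u$. Every $G_u(z)$ is placeable here. Discarding the product in the first slot and shifting the others shows $V_u(G_u(z))\ge V_u(O_u)-1$. So the point
$$y^u=\lambda\,\mathbb E_z\mathbf1_{G_u(z)}+(1-\lambda)\mathbf1_{O_u}$$
lies both in the matroid's independence polytope and in the halfspace $V_u\cdot y\ge V_u(O_u)-\lambda$.

Write $y^u$ as a convex combination of vertices of this intersection. Each such vertex lies on an edge of the independence polytope. The ends of an edge differ by adding, removing or exchanging one product [12]. Move each vertex to the more valuable end. This gives a random placeable set $D_u$ that always has regret at most $\lambda$ and satisfies $\sum_p(y^u_p-\Pr[p\in D_u])_+\le1$.

Draw these sets independently. Let $Y_p$ count those containing $p$, and let $\mu_p=\mathbb EY_p$. By Lemma 7.3, $\sum_p(\lambda\bar q-\mu_p)_+\le2m$. Also $\sum_p\mathbb E|Y_p-\mu_p|\le\sum_p\sqrt{\mu_p}\le n\sqrt{\bar q}$. So some outcome has
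$$\sum_p(\lambda\bar q-Y_p)_+\le2m+n\sqrt{\bar q}.$$
In that outcome, the set $X=\{p:Y_p<q\}$ satisfies $q|X|/m\le(2+s/\sqrt{\bar q})/\eta$.

Delete $X$, and cover it by an $(\eta,q)$-plan from Lemma 8.3. This plan uses $O(\eta^{-2}(1+k/\sqrt{\bar q}))$ slots, which is at most $k-s$ for large $k$ and $\bar q$. The joined plan has regret at most $\lambda+\eta=\theta$. ∎

*Proof of Theorem 8.1.* (a) Let $K=\min\{k,\lfloor1/(2\delta)\rfloor\}$, so that $K\le\kappa\le2K+3$.

If $K<360$, give everybody the same $k-1$ products and spread the last position evenly over the others. These lists are EF1 under all scores. Every exposure is at least $\lfloor m/(n-k+1)\rfloor\ge\lfloor Q/721\rfloor$.

Otherwise put $q=\lfloor mK/(2880(n-k+K))\rfloor$. By (1), $q\ge\lfloor Q/9000\rfloor$. If $q=0$, identical lists suffice. If $q\ge1$, Lemma 8.3 gives a $(1/2,q)$-plan for the $K$-reduced instance with at most $K/2+180\le K$ slots. Apply Lemmas 8.2 and 4.3.

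(b) If $k\delta\le3/4$, take $K=k=\kappa$ and $\theta=1-k\delta$. Otherwise take $K=\lfloor1/(2\delta)\rfloor$ and $\theta=1/2$, so that $(\kappa-3)/2\le K\le\kappa$.

In both cases the $K$-reduced instance has at least $8K$ products. Lemmas 8.4, 8.2 and 4.3, together with (1), give every producer exposure at least $(\theta-4\eta)(K/\kappa)Q$. Choose $\eta$ small and then $k_2$ large. ∎

## 9 Conclusion

If EF1 must survive a relative error $\delta$, then in the worst case only about $\min\{k,1+1/\delta\}$ positions of each list can be used to spread exposure. The resulting cap is tight up to a constant factor and rounding for all parameters. For almost all producers it is asymptotically exact when $\kappa$, $Q$ and $n/k$ are large.

The constants in our constructions are large, so the positive results describe the shape of the trade-off and are not a recipe for short lists. We have not determined whether every producer can receive $(1-o(1))Q$ when $k\delta$ is bounded away from zero. We also do not know whether the sharp guarantee can be reached in polynomial time.

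## References

1. A. Biswas, G. K. Patro, N. Ganguly, K. P. Gummadi, A. Chakraborty. Towards fair recommendation in two-sided platforms. arXiv:2201.01180, 2022.
2. J. Payan, Y. Zick. I will have order! Optimizing orders for fair reviewer assignment. arXiv:2108.02126, 2021.
3. A. Biswas, S. Barman. Fair division under cardinality constraints. IJCAI, 2018.
4. E. Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. *Journal of Political Economy*, 2011.
5. T. Nguyen, A. Teytelboym, S. Vardi. Efficiency, envy, and incentives in combinatorial assignment. arXiv:2509.13198, 2025.
6. T. Dang, D. Halpern, A. Makur, A. Psomas, J. Singh, P. Verma. Fair division under inaccurate preferences. arXiv:2602.24169, 2026.
7. The fragility of EF1 allocations. arXiv:2612.18859, 2026.
8. P. Gölz, H. Yaghoubizade. Fair division among couples and small groups. Preprint, 2025.
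9. P. Manurangsi, W. Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. *Theoretical Computer Science*, 2022.
10. M. Talagrand. Concentration of measure and isoperimetric inequalities in product spaces. *Publications Mathématiques de l'IHÉS* 81, 1995.
11. R. Ravi, M. X. Goemans. The constrained minimum spanning tree problem. SWAT, 1996.
12. A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
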